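\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{eg}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\begin{center}
{\LARGE Randomly projected integer programs are exponentially hard for
branch-and-cut\par}
\bigskip Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A few random combinations of the $m$ equations of a bounded integer
program are enough to preserve its infeasibility. We show that they need
not preserve any short proof of it. Take any infeasible program with slack
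variables in which some integer point violates each constraint by a
bounded amount. Project it to few rows with a Gaussian matrix, rounded to
at most a small constant times $m\log m$ bits per column. With high
probability, the result has no branch-and-cut refutation smaller than
$2^{m^{\Omega(1)}}$, even with arbitrary split disjunctions and unbounded
coefficients. The order $m\log m$ is best possible. This follows from our
main theorem, a lower bound of $2^{m^{\Omega(1)}}$ for random $0/1$ subset
sum.
\end{abstract}

\section{Introduction}

A system of $m$ linear equations can be shortened by multiplying it by a
random matrix $T$ with $k\ll m$ rows. Vu, Poirion and Liberti
\cite{vpl15,vpl18}, motivated by the Johnson--Lindenstrauss lemma, proposed
this as a way of deciding the feasibility of large linear and integer
programs. For linear programs, the number of rows needed is governed by the
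statistical dimension of a cone \cite{almt,ot}. For integer programs over a
finite domain, a union bound shows that the answer is preserved
\cite[Lemma~3.5]{vpl15}. The purpose of projecting, however, is to obtain a
program that is easier to solve. On this point the experiments in
\cite{vpl15} are mixed: some projected integer programs were solved much
faster than the originals, and others more slowly.

In this paper we prove that projection can make an integer program
exponentially hard for every branch-and-cut method based on split
disjunctions, however easy the original is. The relevant parameter is the
number of bits in a column of $T$. For a typical combinatorial program,
$O(m)$ bits preserve the answer, but short proofs survive only from
$\Theta(m\log m)$ bits on (Thm.~\ref{thm:proj}). The heart of the matter is
a lower bound for $Tx=c$, $x\in\{0,1\}^m$ (Thm.~\ref{thm:main}). For $k=1$
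this is the random subset sum problem.

Chv\'atal \cite{chvatal} proved in 1980 that random subset sum is
exponentially hard for algorithms which branch on single variables and use
dominance and simple divisibility arguments. General disjunctions are much
stronger. They give short proofs when the weights have a large enough
multiple of $m\log m$ bits \cite{fk,pt}. The lower bounds for general
disjunctions in \cite{dt,ddm} use exponentially many constraints or
continuous variables. Gl\"aser and Pfetsch \cite{gp} extended Pudl\'ak's
interpolation method \cite{pudlak} to obtain bounds for clique--colouring
programs and for random CNFs of logarithmic width. Interpolation also yields
specially constructed equations which are hard for cutting planes
\cite{fhl}. For random subset sum we know of no earlier bound of the form
$2^{m^{\Omega(1)}}$, even for Chv\'atal--Gomory cutting planes. An argument
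which only looks at $0/1$ points cannot give one, since each such point
violates one of the two inequalities $Tx\le c$, $Tx\ge c$.

The geometric idea is the following. A proof with $N$ nodes sends each point
of the relaxation into an open slab between two consecutive integer
hyperplanes. We split the variables into blocks and keep a large set of
$0/1$ vectors in each block. We then intersect the convex hull of the
product of these sets with a few equations. The resulting region lies in no
open slab if the equations have no approximate divisibility obstruction.
Given a polyhedron, we shrink the region so that it lies entirely inside or
entirely outside. This may create obstructions, but for random $T$ there are
few of them, and we remove them by choosing the values of a few blocks.
After $O(\log N)$ such steps the whole region is sent into one slab, which
is a contradiction.

Several ingredients have known relatives. Searching a proof tree through
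balanced splits goes back at least to \cite{ipu}. Product sets are fitted
under threshold functions in \cite{iw}. Our regularization resembles the
density-restoring step of lifting theorems \cite{gpw}, and bounding a set of
frequencies through its independent subsets is the idea of Chang's lemma
\cite{chang}.

Section~\ref{s:def} gives the definitions. Section~\ref{s:res} states the
main theorem and derives its consequences. Section~\ref{s:freq} proves two
properties of $T$. Sections~\ref{s:state}--\ref{s:round} are deterministic,
and construct the regions. Section~\ref{s:end} completes the proof.

\section{Integer programming and branching proofs}\label{s:def}

A \emph{branching proof} for a polytope $P$ is a finite rooted binary tree.
Each internal node carries an integer vector $a$ and an integer $\beta$, and
its outgoing edges are labelled $a\cdot x\le\beta$ and
$a\cdot x\ge\beta+1$. For every leaf, no point of $P$ satisfies all the
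labels on the path to that leaf. Such a tree shows that $P$ has no integer
point. Its \emph{size} is the number of nodes; the coefficients are not
restricted. These trees are also called Stabbing Planes proofs \cite{sp}.

A Chv\'atal--Gomory cut or a rational split cut can be simulated with $O(1)$
nodes: branch on the cut, and close the violating side with the disjunction
that generates it. So our bounds also apply to cutting planes and to
branch-and-cut. Moreover, if an affine map with integer coefficients sends
$P'$ into $P$, substitution turns a proof for $P$ into a proof for $P'$ of
the same size.

A \emph{projector of precision $Q$}, for a positive integer $Q$, is a random
$k\times m$ matrix with independent, identically distributed integer
entries. Their law must be unimodal, give mass at most $1/Q$ to each
integer, and give mass at most $m^{-3}$ to the complement of
$[-Q\log m,Q\log m]$. For large $m$, two examples are:
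\begin{itemize}
\item entries uniform on $\{1,\ldots,Q\}$;
\item the \emph{rounded Gaussian projector}, whose entries are the integers
nearest to $Qg$, with $g\sim\mathcal N(0,1)$. Up to scaling, this is the
projector tested in \cite{vpl15}, stored with $\log_2Q$ binary places.
\end{itemize}
We regard $k\log_2Q$ as the number of bits per column.

Logarithms are natural unless a base is shown, and
$\ee(z)=\exp(2\pi\sqrt{-1}\,z)$. The torus $\T^k=\R^k/\Z^k$ carries its Haar
probability measure, and $\|\xi\|_\T$ is the sup-norm distance from $\xi$ to
$\Z^k$. We take $m$ sufficiently large throughout, and ``w.h.p.'' means with
probability tending to $1$ as $m\to\infty$.

\section{Random projections and branching proofs}\label{s:res}

\begin{thm}\label{thm:main}
Let $T$ be a $k\times m$ projector of precision $Q$, where
\begin{equation}\label{eq:range}
k\le m^{1/300},\qquad Q\ge m,\qquad Q^k\le m^{m/7000}.
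\end{equation}
Then w.h.p.\ the following holds for every $c\in\Z^k$ with
$\|c-\frac12T\mathbf 1\|_\infty\le Qm^{2/3}$: the polytope
$P=\{x\in[0,1]^m\mid Tx=c\}$ has no branching proof of size at most
$2^{m^{1/300}}$.
\end{thm}

We prove this in Sections~\ref{s:freq}--\ref{s:end}. The first consequence
includes Chv\'atal's instances, in which $Q$ is about $10^{m/2}$.

\begin{cor}
Let $t$ be uniform on $\{1,\ldots,Q\}^m$, where
$m2^m\le Q\le m^{m/7000}$. Then w.h.p.\ the equation
$t\cdot x=\lfloor\frac12t\cdot\mathbf 1\rfloor$ has no solution in
$\{0,1\}^m$, and every branching proof of this has size greater than
$2^{m^{1/300}}$.
\end{cor}
\begin{proof}
A solution satisfies $t\cdot(\mathbf 1-2x)\in\{0,1\}$. For each $x$ this has
probability at most $2/Q$. Apply the union bound and Thm.~\ref{thm:main}.
\end{proof}

We now turn to programs brought into equation form by slack variables.
\begin{quote}
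{\sc Integer Feasibility Problem (IFP)}. Given $A\in\Z^{m\times n}$,
$b,u\in\Z^m$ with $u\ge\mathbf 1$, and a polytope $Y\subset\R^n$, decide
whether $Ay+s=b$ has an integer solution $(y,s)\in Y\times[0,u]$.
\end{quote}
The \emph{projected instance} has the same domain and the equations
$T(Ay+s)=Tb$. Let $M$ be the number of integer points of $Y\times[0,u]$, and
let $U\ge1$ bound $\|Ay+s-b\|_\infty$ on $Y\times[0,u]$. In the next
theorem, (i) is the argument of \cite{vpl15} and (iii) is that of
\cite{fk,pt}. They delimit the new statement (ii).

\begin{thm}\label{thm:proj}
Consider an infeasible IFP instance and a rounded Gaussian projector $T$.
\begin{enumerate}[(i)]
\item The projected instance is infeasible with probability at least
$1-M/Q^k$.
\item Suppose that \eqref{eq:range} holds, and that $b-Ay^0$ is within
Euclidean distance $m^{3/5}$ of $[0,u]$ for some integer $y^0\in Y$. Then
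w.h.p.\ the projected instance has no branching proof of size at most
$2^{m^{1/300}}$.
\item Suppose that $Q^k\ge(10m^{3/2}U)^m$. Then, with probability at least
$1-2^{-m}$, each proof of size $N$ for the original instance gives a proof
of size at most $N+4m$ for the projected instance.
\end{enumerate}
\end{thm}
\begin{proof}
For $z\ne0$ we have $\Prob(Tz=0)\le Q^{-k}$, which gives (i).

For (ii), choose $s^0\in\Z^m$ such that $s^0+[0,1]^m$ lies in $[0,u]$ and
contains the point of $[0,u]$ nearest to $b-Ay^0$. Put $c=T(b-Ay^0-s^0)$.
Then $c-\frac12T\mathbf 1=Tv$ for a fixed $v$ with $\|v\|_2\le2m^{3/5}$. The
entries of $T$ have mean $0$ and variance $O(Q^2)$, so Chebyshev's
inequality gives $\Prob(\|Tv\|_\infty>Qm^{2/3})=O(km^{-2/15})=o(1)$. The map
$x\mapsto(y^0,s^0+x)$ sends the polytope of Thm.~\ref{thm:main} into the
projected relaxation, and (ii) follows.

For (iii), a union bound shows that, with probability at least $1-2^{-m}$,
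all nonzero vectors of the lattice $\Z^m\cap\ker T$ are longer than
$2m^{3/2}U$. By Banaszczyk's theorem \cite{ban}, the first minimum of a
lattice times the last minimum of its dual is at most the rank. So $\ker T$
has a basis of dual lattice vectors shorter than $1/(2\sqrt mU)$. Each of
them agrees, as a functional on $\ker T$, with some $a\in\Z^m$. On the
projected relaxation $|a\cdot(Ay+s-b)|<1/2$, so two branchings derive
$a\cdot(Ay+s-b)=0$. Together with the projected equations, these at most $m$
equations imply $Ay+s=b$.
\end{proof}

\begin{eg}
Write an unsatisfiable CNF with $m$ clauses of width at most $3$, on
$n\le m$ variables, as an IFP with $Y=[0,1]^n$ and $u=2\cdot\mathbf 1$. Then
$M\le6^m$ and $U=O(1)$, and every $y^0\in\{0,1\}^n$ is admissible in (ii).
If $k\le m^{1/300}$ and $7^m\le Q^k\le m^{m/7000}$, the projected instance
is w.h.p.\ infeasible and exponentially hard. This is so even if the formula
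contains the two clauses $y_1$ and $\neg y_1$.
\end{eg}

\section{Frequencies of a random projector}\label{s:freq}

From now on \eqref{eq:range} holds. We put
\[
\ell=\lfloor m^{1/300}\rfloor,\quad \Delta=\ell^3,\quad D=\ell^4,\quad
r=\lfloor m/D\rfloor,\quad \rho=\ell^{-15},\quad \kappa=\ell^{-35}.
\]
Thus $k\le\ell$, $r\ge\ell^{296}$, $Q^k\le\ell^{m/23}$ and
$2^{m^{1/300}}\le e^\ell$. We divide the first $rD$ variables into $r$
\emph{blocks} of size $D$, and set the other variables to $0$. Let $T_i$ be
the submatrix of block $i$, and let $t_1,t_2,\ldots$ be the columns of $T$.
W.h.p.
\begin{equation}\label{eq:bounded}
\|t_h\|_\infty\le Q\log m\quad\text{for all }h.
\end{equation}
Let $\varphi(z)$ be the expectation of $\ee(zt)$ for a single entry $t$. By
unimodality and summation by parts, $|1-\ee(z)|\,|\varphi(z)|\le2/Q$. Hence
\begin{equation}\label{eq:phi}
|\varphi(z)|\le 1/(2Q\|z\|_\T).
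\end{equation}

The first lemma says that the columns have no approximate common period.

\begin{lem}\label{lem:period}
W.h.p., for all $\xi\in\T^k$,
\[
\frac1{rD}\sum_{h\le rD}\sin^2(\pi\xi\cdot t_h)\ \ge\
\ell^{-3}\min(1,Q\|\xi\|_\T)^2 .
\]
\end{lem}
\begin{proof}
It suffices to prove the lower bound $4\ell^{-3}$ when $\|\xi\|_\T\ge1/Q$.
Indeed, a smaller nonzero $\xi$ can be multiplied by
$q=\lceil1/(Q\|\xi\|_\T)\rceil$, and $\sin^2(qz)\le q^2\sin^2z$. By
\eqref{eq:bounded}, it then suffices to prove the bound $1/(8\ell^2)$ at the
points of the grid of mesh $1/(Qm^2)$ with $\|\xi\|_\T\ge1/Q$.

At most $\ell m^{3k}$ of these points satisfy $\|q\xi\|_\T\le\ell/Q$ for
some integer $1\le q\le\ell$. For each of them \eqref{eq:phi} gives
$\E\sin^2(\pi\xi\cdot t_h)\ge1/4$. By Hoeffding's inequality the average is
at least $1/8$, except with probability $e^{-rD/32}$.

For any other point, \eqref{eq:phi} gives
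$\E\big|\ell^{-1}\sum_{q=0}^{\ell-1}\ee(q\xi\cdot t_h)\big|^2\le2/\ell$. The
squared modulus is at least $1/2$ when $\|\xi\cdot t_h\|_\T\le1/(4\ell)$, so
this event has probability at most $4/\ell$. Hence half of the columns have
$\sin^2(\pi\xi\cdot t_h)\ge1/(4\ell^2)$, except with probability
$2^m(4/\ell)^{rD/2}$. There are $(Qm^2)^k$ grid points, so the union bound
succeeds in both cases.
\end{proof}

Periods can appear when each block is restricted to a subset of its cube.
The second lemma limits them. Given sets $X_i\subseteq\{0,1\}^D$ for
$i\in I$, call $\xi\in\T^k$ \emph{thin} if, for each $i\in I$, the numbers
$\xi\cdot T_ix$ with $x\in X_i$ lie modulo $1$ in a closed arc of length
$\ell^{-5}$.

\begin{lem}\label{lem:thin}
W.h.p.\ the following holds for all $I$ with $|I|\ge r/2$ and all sets $X_i$
with $\sum_{i\in I}\log(2^D/|X_i|)\le\Delta r$: the set $\Theta$ of thin
points has measure at most $Q^{-k}\ell^{2\Delta}$.
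\end{lem}
\begin{proof}
For a tuple $(\xi_1,\ldots,\xi_\Delta)\in(\T^k)^\Delta$ and
$\epsilon\in\{0,\ldots,\ell-1\}^\Delta$, put
$\xi_\epsilon=\sum_q\epsilon_q\xi_q$. Call the tuple \emph{separated} if
these $\ell^\Delta$ sums are at mutual distance at least $1/Q$. For a block
whose columns we denote by $t_1,\ldots,t_D$, put
\[
W_h=\ell^{-2\Delta}\sum_{\epsilon,\epsilon'}\ \prod_{h'\le h}
\big|\cos\big(\pi(\xi_\epsilon-\xi_{\epsilon'})\cdot t_{h'}\big)\big| .
\]
Call the block \emph{bad} for the tuple if $W_D\ge e^{-5\Delta}$. This
notion does not involve the sets $X_i$.
\begin{quote}
{\bf Claim}. For a fixed separated tuple, a block is bad with probability at
most $2^D\ell^{-\Delta D/4}$.
\end{quote}
We prove the claim below. The blocks are independent, so at least $r/4$ of
them are bad with probability at most
$2^r(2^D\ell^{-\Delta D/4})^{r/4}\le\ell^{-\Delta m/17}$. Recall that
$Q^{k\Delta}\le\ell^{\Delta m/23}$. By Fubini's theorem and Markov's
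inequality, w.h.p.\ the separated tuples with at least $r/4$ bad blocks have
measure less than $Q^{-k\Delta}$. Assume this, and consider any $I$ and
$X_i$ as in the statement.

At least $r/4$ blocks in $I$ have $|X_i|\ge e^{-4\Delta}2^D$. Each such
block is bad for every tuple in $\Theta^\Delta$. To see this, note that the
numbers $\xi_\epsilon\cdot T_ix$ with $x\in X_i$ lie in an arc of length
$1/\ell$. So there are complex numbers $\omega_\epsilon$ of modulus $1$ such
that $f(x)=\ell^{-\Delta}\sum_\epsilon\omega_\epsilon\,
\ee(\xi_\epsilon\cdot T_ix)$ has modulus at least $1/2$ on $X_i$. The
average of $|f|^2$ over $\{0,1\}^D$ is then at least $e^{-4\Delta}/4$.
Expanding the square shows that it is at most $W_D$.

Now choose $\xi_1,\xi_2,\ldots$ from $\Theta$ in turn. Multiplication by a
nonzero integer preserves Haar measure, so at each step the choices that
violate separation have measure at most $(2\ell)^\Delta(2/Q)^k$. If $\Theta$
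had measure greater than $Q^{-k}\ell^{2\Delta}$, choices of measure at least
$Q^{-k}$ would remain at each step. The separated tuples in $\Theta^\Delta$
would then have measure at least $Q^{-k\Delta}$, a contradiction.

\smallskip\noindent{\it Proof of the claim}. Reveal the columns one at a
time. The sequence $W_h$ is nonincreasing and $W_0=1$. In a bad block,
$W_h<0.9W_{h-1}$ holds for at most $50\Delta\le D/2$ indices. So the event
\[
\mathcal A_h=\{W_{h-1}\ge e^{-5\Delta},\ W_h\ge0.9W_{h-1}\}
\]
occurs for at least $D/2$ indices. It suffices to bound its conditional
probability, given the earlier columns, by $\ell^{-\Delta/2}$.

Suppose that $W_{h-1}\ge e^{-5\Delta}$. Let $\eta$ be the law of
$\xi_\epsilon-\xi_{\epsilon'}$ when $(\epsilon,\epsilon')$ is drawn in
proportion to its term in $W_{h-1}$. By separation, $\eta$ gives mass at
most $e^{5\Delta}\ell^{-\Delta}$ to each half-open cube of side $1/Q$. Write
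$\hat\eta(t)=\int\ee(\zeta\cdot t)\,d\eta(\zeta)$. Summing \eqref{eq:phi}
over a tiling by such cubes gives
\[
\E|\hat\eta(t_h)|^2\le
\iint\prod_{q\le k}|\varphi(\zeta_q-\zeta'_q)|\,d\eta(\zeta)\,d\eta(\zeta')
\le(3+\log Q)^ke^{5\Delta}\ell^{-\Delta}\le\tfrac13\ell^{-\Delta/2}.
\]
On $\mathcal A_h$ we have $\int|\cos(\pi\zeta\cdot t_h)|\,d\eta\ge0.9$, and
so $\mathrm{Re}\,\hat\eta(t_h)\ge2(0.9)^2-1=0.62$. Markov's inequality
proves the claim.
\end{proof}

We now fix a matrix $T$ satisfying \eqref{eq:bounded} and the conclusions of
both lemmas, and a vector $c$ as in Thm.~\ref{thm:main}.

\section{Regions spanned by product sets}\label{s:state}

A \emph{configuration} consists of the following data, where $d=k+j$ and
$0\le j\le\ell^4$:
\begin{itemize}
\item a set $I$ of at least $r/2$ \emph{active} blocks, and a $0/1$ value
for each inactive block;
\item for $i\in I$, a probability measure $\mu_i$ on $\{0,1\}^D$ with
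support $X_i$, and a map $\tau_i:X_i\to\Z^d$ whose first $k$ coordinates are
$T_ix$ (the others need not be linear);
\item a polytope $K=-K\subset\R^d$ with integer vertices, containing
$\tau_i(x)-\tau_i(x')$ for all $i\in I$ and $x,x'\in X_i$;
\item vectors $w_1,\ldots,w_j\in\R^d$.
\end{itemize}
These data must satisfy three conditions. Define the seminorm
$|\lambda|_K=\max_{y\in K}\lambda\cdot y$. The first two conditions are:
\begin{enumerate}
\item[(C1)] $|(\xi,0)|_K\le\ell^6Q\|\xi\|_\infty$ for all $\xi\in\R^k$;
\item[(C2)] $|w_h|_K\le\rho$, coordinate $k+h$ of $w_h$ is $-1$, and its
later coordinates are $0$.
\end{enumerate}
By the triangular form in (C2), the map
\begin{equation}\label{eq:param}
(\xi,\theta)\mapsto(\xi,0)+\textstyle\sum_h\theta_hw_h
\end{equation}
is a measure-preserving bijection from $[0,1)^k\times[0,1)^j$ to $\T^d$. If
it sends $(\xi,\theta)$ to the class of $\lambda$, we call $\xi$ the
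\emph{base} of $\lambda$. The third condition is:
\begin{enumerate}
\item[(C3)] the $2^j$ subset sums of the bases of $w_1,\ldots,w_j$ are at
mutual distance greater than $\sigma=\ell^{-21}/Q$ in $\T^k$.
\end{enumerate}

Put $\dist(\lambda)=\min_{z\in\Z^d}|\lambda-z|_K$ and
$\langle\lambda\rangle=\min(1,\dist(\lambda))$. Since $K$ has integer
vertices, the minimum is attained and $|z|_K$ is an integer for $z\in\Z^d$.
Hence $\dist(\lambda)=|\lambda|_K$ whenever $|\lambda|_K\le1/2$. If $\xi$ is
the base of $\lambda$, then
\begin{equation}\label{eq:base}
|\dist(\lambda)-\dist((\xi,0))|\le j\rho .
\end{equation}
In particular, the base $\xi_h$ of $w_h$ has
$\dist((\xi_h,0))\le(j+1)\rho$. Together with (C1), this shows that every
$\xi$ within $\sigma$ of a $\{0,\pm1\}$-combination of $\xi_1,\ldots,\xi_j$
satisfies
\begin{equation}\label{eq:comb}
\dist((\xi,0))\le j(j+1)\rho+\rho\le2\ell^{-7}.
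\end{equation}

The \emph{deficiency} of a configuration is
$\frac1r\sum_{i\in I}\log(2^D\max_x\mu_i(x))$. Let
$g_i=\tau_i(x)-\tau_i(x')$, with $x,x'$ drawn independently from $\mu_i$.
The family $(\mu_i)$ is \emph{$\gamma$-regular} if
\[
\En(\lambda):=\frac1r\sum_{i\in I}\E\sin^2(\pi\lambda\cdot g_i)\ \ge\
\gamma\langle\lambda\rangle^2\qquad\text{for all }\lambda\in\R^d .
\]
Regularity is stable under small changes. Suppose we delete some blocks and
replace each other $\mu_i$ by a probability measure on $X_i$, keeping $K$.
The \emph{weight} $\omega$ of this change is the number of deleted blocks
plus the sum of the total variation distances. Since
$\sin^2(\pi\lambda\cdot g_i)\le10\langle\lambda\rangle^2$ always holds,
\begin{equation}\label{eq:stable}
\text{a change of weight $\omega$ lowers $\gamma$ by at most $20\omega/r$.}
\end{equation}

A \emph{state} is a configuration together with a \emph{target}
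$\bar c\in\Z^d$. The first $k$ coordinates of $\bar c$ must equal $c$ minus
the contribution of the inactive blocks to $Tx$. Consider all families of
probability measures $p_i$ on $X_i$ such that
\begin{equation}\label{eq:region}
\textstyle\sum_{i\in I}\E_{p_i}\tau_i=\bar c .
\end{equation}
Each family defines a point of $P$: its active blocks are the barycentres of
the $p_i$, and its inactive blocks have their given values. These points
form the \emph{region} of the state. The state is \emph{centred} if
$\bar c-\sum_{i\in I}\E_{\mu_i}\tau_i\in\ell^5K$. To \emph{fix} block $i$ at
$x\in X_i$ means to make it inactive with value $x$ and to subtract
$\tau_i(x)$ from $\bar c$, keeping $K$. This can only shrink the region.

We shall use the Shapley--Folkman lemma \cite{starr}: every point of
$\sum_i\conv(S_i)\subseteq\R^d$ can be written as $\sum_iy_i$ with
$y_i\in\conv(S_i)$, and with $y_i\in S_i$ for all but at most $d$ indices.
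The next lemma moves the mean by choosing values for a few blocks.

\begin{lem}\label{lem:steer}
In a configuration, let $J\subseteq I$, and let $(\nu_i)_{i\in J}$ be a
$\kappa/2$-regular family with supports $Y_i\subseteq X_i$. Let $g_i$ be
defined from $\nu_i$.
\begin{enumerate}[(i)]
\item We have $\sum_{i\in J}\E|\lambda\cdot g_i|\ge\kappa r|\lambda|_K/20$
for all $\lambda$, and
\[\textstyle\sum_{i\in J}\big(\conv\,\tau_i(Y_i)-\E_{\nu_i}\tau_i\big)
\supseteq(\kappa r/40)K.\]
\item Let $z_i\in\conv\,\tau_i(X_i)$ satisfy
$\sum_{i\in J}(\E_{\nu_i}\tau_i-z_i)\in(\kappa r/80)K$. Let $v\in ZK$ with
$0<Z\le\kappa r/80$. Then there are $F\subseteq J$ with $|F|\le80Z/\kappa$
and points $x_i\in Y_i$ such that
$\sum_{i\in F}(\tau_i(x_i)-z_i)\in v+(d+1)K$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) By homogeneity we may assume $|\lambda|_K\le1/2$, so that
$\langle\lambda\rangle=|\lambda|_K$. The first statement follows from
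$\sin^2(\pi\lambda\cdot g_i)\le10|\lambda|_K\,|\lambda\cdot g_i|$. For any
function $f$ and independent, identically distributed $x,x'$,
\begin{equation}\label{eq:max}
\E|f(x)-f(x')|\le2(\max f-\E f).
\end{equation}
The inclusion follows by comparing support functions.

(ii) Put $\varepsilon=80Z/(\kappa r)\le1$. By (i), $v/\varepsilon$ lies in
$\sum_{i\in J}(\conv\,\tau_i(Y_i)-z_i)$. So $(v,\varepsilon|J|)$ lies in the
sum of the convex hulls of the sets
\[
S_i=\{(0,0)\}\cup\{(\tau_i(x)-z_i,1)\mid x\in Y_i\}\subseteq K\times[0,1].
\]
Apply the Shapley--Folkman lemma and discard the at most $d+1$ exceptional
summands. Let $F$ index the remaining nonzero summands.
\end{proof}

\begin{prop}\label{prop:slab}
The region of a centred $\kappa$-regular state is nonempty. It is not
contained in any slab $\{x\mid\beta<a\cdot x<\beta+1\}$ with $a\in\Z^m$ and
$\beta\in\Z$.
\end{prop}
\begin{proof}
The region is nonempty by Lemma~\ref{lem:steer}(i). Suppose it lies in such
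a slab. We regard $a\cdot x$ and $\tau(x)=\sum_i\tau_i(x_i)$ as functions on
$\prod_{i\in I}X_i$, equipped with the product of the $\mu_i$. Maximize and
minimize the mean of $a\cdot x$ subject to \eqref{eq:region}. Linear
programming duality gives $\lambda,\lambda'\in\R^d$ such that, on the whole
product,
\[
f:=a\cdot x-\lambda\cdot(\tau(x)-\bar c)<\beta+1,\qquad
f':=a\cdot x-\lambda'\cdot(\tau(x)-\bar c)>\beta .
\]
For a function of the form $f=\sum_if_i(x_i)$, put
$V(f)=\sum_i\E|f_i(x)-f_i(x')|$. By \eqref{eq:max} and centring,
\[
V(f)+V(f')\le2(\max f-\E f)+2(\E f'-\min f')
\le2+2\ell^5|\lambda-\lambda'|_K .
\]
By Lemma~\ref{lem:steer}(i), the left-hand side is at least
$V(f-f')\ge4\ell^5|\lambda-\lambda'|_K$. Hence
$\ell^5|\lambda-\lambda'|_K\le1$ and $V(f)\le4$.

Since $a\cdot x$ is integer-valued and $\sin^2(\pi z)\le\pi\|z\|_\T$, we get
$\En(\lambda)\le4\pi/r$. By regularity there is $z\in\Z^d$ with
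$|\lambda-z|_K\le1/2$. The function $\tilde a=a\cdot x-z\cdot(\tau(x)-\bar c)$
is a sum of integer-valued functions $\tilde a_i(x_i)$. If
$\tilde a_i(x)\ne\tilde a_i(x')$, then $|f_i(x)-f_i(x')|\ge1/2$. Therefore
$\sum_i\Prob(\tilde a_i(x)\ne\tilde a_i(x'))\le8$.

Condition each $\mu_i$ on the most likely value of $\tilde a_i$. This change
has weight at most $8$, and it moves the mean of $\tau$ by an element of
$8K$. By \eqref{eq:stable} and Lemma~\ref{lem:steer}(i), some measures $p_i$
on the new supports satisfy \eqref{eq:region}. At the corresponding point of
the region, $a\cdot x$ equals the constant value of $\tilde a$. This is an
integer, a contradiction.
\end{proof}

For $0\le s\le4\ell$, we say that a state has \emph{level $s$} if it is
centred and $(2-\frac{s}{4\ell})\kappa$-regular, has $j<\ell^4$, has at most
$(s+1)\ell^{240}$ inactive blocks, and has deficiency at most
$2\ell s+j/\ell^2$. By \eqref{eq:stable}, a change of weight at most
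$\ell^{240}$ lowers the regularity constant by less than $\kappa/(4\ell)$.

\begin{lem}\label{lem:start}
There is a state of level $0$.
\end{lem}
\begin{proof}
Take all blocks active, $\mu_i$ uniform, $j=0$ and $\bar c=c$. Let $K$ be
the convex hull of the differences $T_i(x-x')$. Then (C1) follows from
\eqref{eq:bounded}. We have
$\E\sin^2(\pi\xi\cdot g_i)=\frac12\big(1-\prod_h\cos^2(\pi\xi\cdot t_h)\big)$,
where $h$ ranges over block $i$. This is at least half the average of
$\sin^2(\pi\xi\cdot t_h)$ over the block. So Lemma~\ref{lem:period} and (C1)
give
\[
\En(\xi)\ge\tfrac12\ell^{-3}\min(1,Q\|\xi\|_\T)^2
\ge3\kappa\langle\xi\rangle^2 .
\]
Also $\En(\xi)\le\pi^2|\xi|_K^2$. Taking $\xi$ small and using homogeneity,
we get $|\xi|_K\ge\ell^{-2}Q\|\xi\|_\infty$ for all $\xi$. The vector
$v=c-\sum_i\E\tau_i$ has $\|v\|_\infty\le2Qm^{2/3}$, so $v\in\ell^{204}K$.
Apply Lemma~\ref{lem:steer}(ii) with $z_i=\E\tau_i$, and fix the at most
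$80\ell^{239}$ blocks that it provides. The resulting state is centred and
$2\kappa$-regular.
\end{proof}

\section{Restoring regularity}\label{s:reg}

We first draw two consequences from Lemma~\ref{lem:thin}.

\begin{lem}\label{lem:size}
A configuration of deficiency at most $\Delta$ has $j<\ell^4$. Moreover, $K$
contains at least $Q^ke^{-2\ell^5}$ integer points, and no two of them have
the same first $k$ coordinates.
\end{lem}
\begin{proof}
Since $|X_i|\ge1/\max_x\mu_i(x)$, Lemma~\ref{lem:thin} applies to the
supports. Every $\xi$ with $\dist((\xi,0))\le\ell^{-5}$ is thin. By (C3) and
\eqref{eq:comb}, the cubes of side $\sigma$ centred at the subset sums of
$\xi_1,\ldots,\xi_j$ are disjoint and consist of thin points. So
$2^j\sigma^k\le Q^{-k}\ell^{2\Delta}$, which gives
$j=O(\ell^3\log\ell)<\ell^4$.

Let $B=\{\lambda\in\T^d\mid\dist(\lambda)\le\ell^{-6}\}$. By
\eqref{eq:base}, the base of each point of $B$ is thin. Hence $B$ has
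measure $|B|\le Q^{-k}\ell^{2\Delta}$.

Let $L$ be the span of $K$, let $q=\dim L$, and let $\Gamma=L\cap\Z^d$.
Normalize volumes in $L$ and $L^*$ so that $\Gamma$ and $\Gamma^*$ have
covolume $1$. Restriction to $L$ maps $\Z^d$ onto $\Gamma^*$, and induces a
measure-preserving map $\T^d\to L^*/\Gamma^*$. The seminorm $|\cdot|_K$
becomes the norm on $L^*$ with unit ball $K^\circ$. Nonzero points of
$\Gamma^*$ have norm at least $1$, so $|B|=\ell^{-6q}\vol(K^\circ)$. We use
van der Corput's bound $|K\cap\Gamma|\ge2^{-q}\vol(K)$ and Mahler's bound
$\vol(K)\vol(K^\circ)\ge4^q/(q!)^2$ (see \cite{cassels}). As $q\le2\ell^4$,
they give
\[
|K\cap\Z^d|\ge\frac{\ell^{-6q}}{(q!)^2\,|B|}\ge Q^ke^{-2\ell^5}.
\]

Finally, let $y\in2K\cap\Z^d$ have its first $k$ coordinates equal to $0$.
Then $|w_h\cdot y|\le2\rho<1$ for each $h$. By (C2) and induction on $h$, we
get $y_{k+h}=0$.
\end{proof}

The next lemma turns each failure of regularity into a new coordinate of
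$\tau$. It concerns configurations only. The targets for the new coordinates
are chosen in Section~\ref{s:round}.

\begin{lem}\label{lem:reg}
Consider a configuration with $j<\ell^4$ and deficiency at most
$8\ell^2+j/\ell^2$. There is a $3\kappa$-regular configuration
$(\mu'_i,\tau'_i,K')$, with the same active blocks and $j\le j'<\ell^4$,
such that:
\begin{enumerate}[(i)]
\item $X'_i\subseteq X_i$, the first $d$ coordinates of $\tau'_i$ agree with
$\tau_i$, and the projection of $K'$ on the first $d$ coordinates lies in
$K$;
\item the deficiency has increased by at most $(j'-j)/\ell^2$;
\item $\sum_{i\in I}(\E_{\mu'_i}\tau_i-\E_{\mu_i}\tau_i)\in\ell^9K$.
\end{enumerate}
\end{lem}
\begin{proof}
We repeat the following step as long as the current configuration has some
$\lambda$ with $\dist(\lambda)>\ell^{-6}$ and $\En(\lambda)<3\kappa$.

For each $i\in I$ choose $x_i^*\in X_i$ minimizing
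$\E_{\mu_i}\sin^2\big(\pi\lambda\cdot(\tau_i(x)-\tau_i(x_i^*))\big)$. Divide
the circle into $1/\rho$ arcs of length $\rho$, one of them centred at
$\lambda\cdot\tau_i(x_i^*)$. This divides $X_i$ into cells according to the
value of $\lambda\cdot\tau_i$ modulo $1$. Let $\varepsilon_i$ be the mass
outside the central cell. Since $\sin(\pi\rho/2)\ge\rho$, we have
$\sum_i\varepsilon_i\le3\kappa r/\rho^2=3r\ell^{-5}$. The entropies of the
partitions therefore sum to at most
\[
\textstyle\sum_i\big(2\sqrt{\varepsilon_i}+\varepsilon_i\log(1/\rho)\big)
\le r/\ell^2 .
\]

To a nonempty cell $C$ of block $i$ attach the vector
$\big(\E_{\mu_i}[\tau_i\mid C],\,-\log\mu_i(C)\big)\in\R^{d+1}$. The average
of these vectors, with weights $\mu_i(C)$, consists of $\E_{\mu_i}\tau_i$
and the entropy. Apply the Shapley--Folkman lemma to the sum of these
averages. This selects a cell in all but at most $d+1$ blocks. In each
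remaining block select a cell of largest mass, which has the smallest last
coordinate. Condition each $\mu_i$ on its selected cell. The deficiency
increases by at most $\ell^{-2}$, and $\sum_i\E\tau_i$ moves by an element
of $(d+1)K$.

On each selected cell there is an integer-valued function $a_i$ such that
$\lambda\cdot\tau_i-a_i$ ranges over an interval of length at most $\rho$.
Append $a_i$ to $\tau_i$, append a zero to $w_1,\ldots,w_j$, and put
$w_{j+1}=(\lambda,-1)$. Let the new $K$ be the convex hull of the new
differences. It projects into the old $K$, so (C1) and (C2) hold. The bases
of $w_1,\ldots,w_j$ are unchanged, and the base of $w_{j+1}$ is the old base
$\xi$ of $\lambda$. Before the step, \eqref{eq:base} gave
$\dist((\xi,0))>\ell^{-6}-j\rho>2\ell^{-7}$. By \eqref{eq:comb}, $\xi$ is
not within $\sigma$ of any $\{0,\pm1\}$-combination of $\xi_1,\ldots,\xi_j$.
So (C3) holds too.

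While $j\le\ell^4$, the deficiency is at most $9\ell^2\le\Delta$. By
Lemma~\ref{lem:size}, $j$ never reaches $\ell^4$. So the process stops, and
(i)--(iii) hold.

At the end, $\En(\lambda)\ge3\kappa$ whenever $\dist(\lambda)>\ell^{-6}$. If
$0<\dist(\lambda)\le\ell^{-6}$, put
$q=\lfloor2\ell^{-6}/\dist(\lambda)\rfloor$. Then
$\dist(q\lambda)=q\,\dist(\lambda)>\ell^{-6}$, and so
$\En(\lambda)\ge\En(q\lambda)/q^2\ge3\kappa\langle\lambda\rangle^2$.
\end{proof}

\section{Separating a region by a polyhedron}\label{s:round}

\begin{prop}\label{prop:round}
Let $R$ be the region of a state of level $s<4\ell$, and let
$H\subseteq\R^m$ be defined by at most $e^\ell$ linear inequalities. There
is a state of level $s+1$ whose region is contained in $R\cap H$ or in
$R\setminus H$.
\end{prop}
\begin{proof}
Put $\vartheta=e^{-\ell}/r$, $\delta=\ell^{-36}$ and $\Phi=\ell^{88}$.

\medskip\noindent{\it Preparing one inequality}. Let $\alpha\cdot x\le\beta$
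be one of the inequalities, and let $\alpha_i$ be the part of $\alpha$ in
block $i$. Maximize $\sum_i\E_{\hat\mu_i}(\alpha_i\cdot x)$ over probability
measures $\hat\mu_i$ with
\begin{equation}\label{eq:lp}
\hat\mu_i\le\mu_i/\vartheta,\qquad
\textstyle\sum_i\E_{\hat\mu_i}\tau_i=\sum_i\E_{\mu_i}\tau_i .
\end{equation}
This linear program is feasible, since $\hat\mu_i=\mu_i$ is allowed. Fix an
optimal solution. By duality there is $\lambda\in\R^d$ such that each
$\hat\mu_i$ maximizes the mean of
$f_i(x)=\alpha_i\cdot x-\lambda\cdot\tau_i(x)$ subject only to
$\hat\mu_i\le\mu_i/\vartheta$. For families $(p_i)$ satisfying
\eqref{eq:region}, the inequality $\alpha\cdot x\le\beta$ is equivalent to
$\sum_i\E_{p_i}f_i\le\beta'$, for a constant $\beta'$.

Let $q_i^+$ be the minimum of $f_i$ on the support of $\hat\mu_i$. By
optimality, $\hat\mu_i=\mu_i/\vartheta$ wherever $f_i>q_i^+$. Hence
$\mu_i(f_i>q_i^+)\le\vartheta$. Choose $q_i^-$ with
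$\mu_i(f_i<q_i^-)\le\delta\le\mu_i(f_i\le q_i^-)$. Then $q_i^-\le q_i^+$,
because $\delta+\vartheta<1$. Call the $\lceil\delta r\rceil$ active blocks
with the largest gaps $q_i^+-q_i^-$ \emph{heavy}, and the other active
blocks \emph{light}. Let $G$ be the smallest gap of a heavy block. Call the
inequality \emph{safe} if
\[
\textstyle\sum_{i\in I}q_i^+-\Phi G\le\beta' .
\]
All of these objects depend on the inequality.

\medskip\noindent{\it Case 1: every inequality is safe}. Condition each
$\mu_i$ on the event that $f_i\le q_i^+$ for all the inequalities. This
removes mass at most $1/r$ from each block. Select each active block
independently with probability $4\Phi/(\delta^2r)$, and draw a point $x_i$
from the conditioned measure of each selected block.

For a given inequality, the number of selected heavy blocks with
$f_i(x_i)\le q_i^-$ has mean at least $2\Phi$. By Chernoff's bound it is at
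least $\Phi$, except with probability $e^{-\Phi/4}$. By Markov's inequality,
at most $8\Phi/\delta^2=8\ell^{160}$ blocks are selected with probability at
least $1/2$. So there is an outcome in which all these events occur. Fix the
selected blocks at their points. For every inequality we now have
$\sum_if_i\le\sum_iq_i^+-\Phi G\le\beta'$ on the whole product, counting the
blocks just fixed. Thus the region lies in $R\cap H$.

The target and the mean now differ by an element of $\ell^{161}K$. Apply
Lemma~\ref{lem:steer}(ii), with $z_i$ the current means, and fix at most
$80\ell^{196}$ further blocks. The state is then centred. The whole change
has weight at most $\ell^{197}$ and increases the deficiency by at most $1$.
So the new state has level $s+1$.

\medskip\noindent{\it Case 2: some inequality is not safe}. We use the
objects attached to this inequality. For light $i$, let $\nu_i$ be $\mu_i$
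conditioned on $f_i\ge q_i^-$. A light block has gap at most $G$, which
gives the following property.
\begin{quote}
($*$) Suppose at most $\Phi$ light blocks take values in the supports of the
$\nu_i$, and all other active blocks take values in the supports of the
$\hat\mu_i$. Then $\sum_if_i>\beta'$.
\end{quote}
By \eqref{eq:stable}, the family $(\nu_i)$ on the light blocks is
$\kappa/2$-regular. It remains so if up to $\Phi$ of its blocks are deleted,
since the total weight is at most $3\delta r$.

Replace each $\mu_i$ by $\hat\mu_i$. This increases the deficiency by at
most $\log(1/\vartheta)\le2\ell$. Lemma~\ref{lem:reg} then gives a
$3\kappa$-regular configuration $(\mu_i',\tau_i',K')$ of dimension
$d'<2\ell^4$. Put $z_i=\E_{\mu'_i}\tau_i\in\R^d$. By centring,
\eqref{eq:lp} and Lemma~\ref{lem:reg}(iii),
\begin{equation}\label{eq:drift}
\textstyle\sum_{i\in I}(\E_{\mu_i}\tau_i-z_i)\in\ell^9K,\qquad
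\bar c-\sum_{i\in I}z_i\in2\ell^9K .
\end{equation}
Let $S$ be the projection of $K'\cap\Z^{d'}$ on the first $d$ coordinates.
Then $S\subseteq K$, and $|S|\ge Q^ke^{-2\ell^5}$ by Lemma~\ref{lem:size}.

It remains to centre the new configuration with respect to $K'$, which may
be much thinner than $K$. We do this in three steps, using the freedom given
by ($*$). Below, $\langle\cdot\rangle$ and $w_h$ refer to the old
configuration.

\medskip\noindent{\it Step 1: random pairs}. Define
$\psi(\lambda)=\big||S|^{-1}\sum_{y\in S}\ee(\lambda\cdot y)\big|^2$ on
$\T^d$, so that $\int\psi=1/|S|$. Put each light block into a set $F_1$
independently with probability $\ell^{51}/r$. For $i\in F_1$ draw
$x_i^0,x_i^1$ independently from $\nu_i$, and let
$g_i=\tau_i(x_i^0)-\tau_i(x_i^1)$. If $\langle\lambda\rangle>\ell^{-5}$,
then $|\cos z|\le1-\frac12\sin^2z$ and the regularity of $(\nu_i)$ give
\[
\E\prod_{i\in F_1}|\cos(\pi\lambda\cdot g_i)|\le
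\exp\big(-\tfrac14\ell^{51}\kappa\ell^{-10}\big)=e^{-\ell^6/4}.
\]
The function $\psi$ does not depend on these random choices. By Markov's
inequality there is an outcome with $|F_1|\le3\ell^{51}$ and
\begin{equation}\label{eq:minor}
\int_{\langle\lambda\rangle>\ell^{-5}}\psi(\lambda)
\prod_{i\in F_1}|\cos(\pi\lambda\cdot g_i)|\,d\lambda
\le\frac{3e^{-\ell^6/4}}{|S|}\le3Q^{-k}e^{2\ell^5-\ell^6/4}.
\end{equation}
We keep this outcome.

\medskip\noindent{\it Step 2: coarse centring}. Let $J$ be the set of light
blocks outside $F_1$. By \eqref{eq:drift},
\[
v:=\bar c-\sum_{i\in F_1}\frac{\tau_i(x_i^0)+\tau_i(x_i^1)}2
-\sum_{i\in I\setminus F_1}z_i\ \in\ \ell^{52}K,
\]
and $\sum_{i\in J}(\E_{\nu_i}\tau_i-z_i)$ lies in
$(\delta r+\ell^9+|I\setminus J|)K\subseteq(\kappa r/80)K$.
Lemma~\ref{lem:steer}(ii) gives $F_2\subseteq J$ with
$|F_2|\le80\ell^{87}$, and points $x_i$ in the supports of the $\nu_i$, such
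that $\sum_{i\in F_2}(\tau_i(x_i)-z_i)\in v+(d+1)K$. Note that
$|F_1\cup F_2|\le\Phi$.

Let $I'=I\setminus(F_1\cup F_2)$. By the Shapley--Folkman lemma there are
$x_i^*\in X_i'$, for $i\in I'$, with
\begin{equation}\label{eq:ref}
\textstyle\sum_{i\in I'}\big(\tau_i'(x_i^*)-\E_{\mu_i'}\tau_i'\big)\in d'K' .
\end{equation}

\medskip\noindent{\it Step 3: fine centring}. For $i\in F_1$ choose $x_i$ to
be $x_i^0$ or $x_i^1$, by independent fair coins. Consider the integer
vector
\[
y=\bar c-\sum_{i\in F_1\cup F_2}\tau_i(x_i)-\sum_{i\in I'}\tau_i(x_i^*).
\]
By Step 2, $y=y_0+\frac12\sum_{i\in F_1}\pm g_i$ with independent uniform
signs, where $y_0\in(d+1+d')K\subseteq5\ell^4K$. Let $y',y''$ be independent
and uniform on $S$. Fourier inversion gives
\begin{equation}\label{eq:fourier}
\Prob(y=y'-y'')=\int_{\T^d}\psi(\lambda)\cos(2\pi\lambda\cdot y_0)
\prod_{i\in F_1}\cos(\pi\lambda\cdot g_i)\,d\lambda .
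\end{equation}
The integrand equals $\psi(\lambda)\,\mathrm{Re}\,\E\,\ee(\lambda\cdot y)$,
so it is well defined on $\T^d$.

If $\langle\lambda\rangle\le\ell^{-5}$, choose a representative with
$|\lambda|_K\le\ell^{-5}$. Then $|\lambda\cdot y_0|\le5/\ell$ and
$|\lambda\cdot g_i|\le\ell^{-5}$, so the integrand is nonnegative. If
moreover $|\lambda|_K\le\ell^{-30}$, then $\psi(\lambda)$, the first cosine
and the product are each at least $1/2$; here we use $S\subseteq K$ and
$|F_1|\le3\ell^{51}$. By (C1) and (C2), the bound $|\lambda|_K\le\ell^{-30}$
holds on the image under \eqref{eq:param} of
$[0,\ell^{-37}/Q]^k\times[0,\ell^{-20}]^j$. This image has measure at least
$Q^{-k}e^{-\ell^5}$. Together with \eqref{eq:minor}, this shows that
\eqref{eq:fourier} is at least
\[
Q^{-k}\big(\tfrac18e^{-\ell^5}-3e^{2\ell^5-\ell^6/4}\big)>0 .
\]
So we can choose the $x_i$, for $i\in F_1$, such that $y\in S-S$. Then $y$
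is the projection of some $\tilde y\in2K'\cap\Z^{d'}$.

\medskip\noindent{\it The new state}. Take the configuration
$(\mu_i',\tau_i',K')$ on the active set $I'$. Give each block of
$F_1\cup F_2$ the value $x_i$, and take the target
\[
\bar c\,'=\tilde y+\textstyle\sum_{i\in I'}\tau_i'(x_i^*)\in\Z^{d'} .
\]
Its first $d$ coordinates are $\bar c-\sum_{i\in F_1\cup F_2}\tau_i(x_i)$.
Hence this is a state, and its region lies in $R$. By ($*$) the region
misses $H$. The state is centred by \eqref{eq:ref}, and $2\kappa$-regular by
\eqref{eq:stable}. Its deficiency is at most $2\ell(s+1)+j'/\ell^2$, and at
most $\Phi$ blocks have become inactive. So it has level $s+1$.
\end{proof}

\section{Proof of the lower bound}\label{s:end}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Suppose $P$ has a branching proof with at most $e^\ell$ nodes. Send a point
$x\in P$ down the tree, along the edges whose labels it satisfies. It cannot
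reach a leaf. So it stops at an internal node $v(x)$, and lies in the open
slab of that node. For a node $v$, let $H_v$ be the polyhedron defined by
the labels on the path to $v$. Then $x\in H_v$ if and only if $v(x)$ is in
the subtree rooted at $v$.

We construct states of levels $s=0,1,\ldots$, with regions $R_s$, and sets
$\mathcal S_s$ of internal nodes, such that
\[
v(R_s)\subseteq\mathcal S_s,\qquad|\mathcal S_s|\le(3/4)^se^\ell .
\]
We start with Lemma~\ref{lem:start} and the set of all internal nodes.
Suppose that $N=|\mathcal S_s|\ge2$, which implies $s<4\ell$. Take a deepest
node $v$ whose subtree contains at least $N/3$ nodes of $\mathcal S_s$. This
subtree contains at most $2\lceil N/3\rceil-1\le3N/4$ of them, and its
complement contains at most $2N/3$. Apply Prop.~\ref{prop:round} to $H_v$.
Let $\mathcal S_{s+1}$ be the part of $\mathcal S_s$ inside the subtree if
$R_{s+1}\subseteq H_v$, and the part outside otherwise.

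For some $s\le4\ell$ we reach $|\mathcal S_s|\le1$. Then $R_s$ is empty or
lies in a single open slab. This contradicts Prop.~\ref{prop:slab}.
\end{proof}

We close with the limits of the result. It is asymptotic, and we have not
optimized the constants $300$ and $7000$, so it does not predict running
times at the sizes tested in \cite{vpl15}. We do not know whether the true
proof size is $2^{\Omega(m)}$ when $Q^k=2^{O(m)}$. The proof also needs far
fewer equations than blocks. It covers the logarithmic number of rows
suggested by the Johnson--Lindenstrauss lemma, but not $\pm1$ projectors
with nearly linearly many rows, nor the market split instances of \cite{cd}.

\end{document}
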